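# MEASURING INFLUENCE IN MULTI-AGENT REINFORCEMENT LEARNING: EXACT CONDITIONS FOR GENERAL SPACES AND LEARNING AGENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine when the total impact measurement (TIM) of one agent on another can be estimated from a single trajectory in the average reward setting. The known convergence theorem requires finite spaces, a fixed policy and a convergent critic. We give an estimator that converges almost surely to the true TIM on arbitrary standard Borel state and action spaces, with no mixing rate and no hypothesis on a critic. It asks the influencing agent to announce one unexecuted draw from its policy per step. We then characterize when this draw can be omitted. For bounded state-action functions, observation alone suffices if and only if the state space is countable or the agent has finitely many actions. For square-integrable ones, it suffices if and only if the state space is countable. Finally, if policies change adaptively by at most $\delta_t$ per step, almost sure tracking can be guaranteed if and only if $\delta_t\ln t\to0$. In finite games with polynomially decaying drift, the optimal rate is $(\delta_t\ln t)^{1/3}$.

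## 1 INTRODUCTION

Agents that share an environment benefit from knowing whose actions affect their returns. The paper *Detecting Influence Structures in Multi-Agent Reinforcement Learning* (Anonymous, cited below as DIS) quantifies this by TIM, the long-run average of the range through which one agent can move another's state-action function.

The main result of DIS, its Theorem 5.6, states that a running average of estimated impacts converges almost surely. It assumes finite state and action spaces, a fixed policy, and a critic whose parameters converge. The limit is the TIM of the limiting critic, which need not be the true TIM. For changing policies, DIS proves continuity of TIM but not convergence of its estimator. It leaves infinite spaces open.

We remove these restrictions and show where they cannot be removed. For a fixed unknown policy and an influencing agent $i$ with at least two actions, the table shows whether one procedure can succeed on every system in a class. The classes are defined in Section 3.1, and each contains all systems allowed in DIS, up to scaling of bounded rewards.

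| Observations and spaces | TIM, bounded systems | TIM, admissible systems | Deciding whether TIM is zero, uniform systems |
|---|---|---|---|
| Passive, $\mathcal S$ countable | yes | yes | yes |
| Passive, $\mathcal S$ uncountable, $\mathcal A^i$ finite | yes | no | no |
| Passive, $\mathcal S$ uncountable, $\mathcal A^i$ infinite | no | no | no |
| One unexecuted action per step, any spaces | yes | yes | yes |

Every "yes" holds almost surely, and every "no" excludes even convergence in probability (Theorems 5.1 and 5.2). For learning agents, Theorem 5.3 gives the exact drift threshold for tracking TIM, without assuming that the policies converge. This last result improves on DIS already in finite games.

## 2 RELATED WORK

Influence has been used as an intrinsic reward (Jaques et al., 2019) and to guide exploration (Wang et al., 2020). More recently, Chakraborty et al. (2026) derive locality of average reward value functions from sensitivity matrices of the model and policy, leaving statistical estimation aside. DIS is the closest work to ours, and we know of no later convergence theorem for TIM.

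Several of our ideas come from statistics. Our critic is a penalized least squares estimate over a growing family (Györfi et al., 2002). No regression method is consistent for all ergodic processes (Nobel, 1999), whereas prediction along the observed path is possible (Györfi & Lugosi, 2002). We therefore evaluate the critic only at observed contexts. Unexecuted actions resemble the resampled covariates of Candès et al. (2018), and Zhang & Janson (2020) use such resampling for lower bounds on variable importance. Those methods assume access to a conditional law. We have only one extra draw, and use the double sampling identity familiar from Baird (1995) to check the normalization of importance weights.

Our impossibility proof hides dependence in small cells of the state space, following Robins & Ritov (1997) and Shah & Peters (2020). Their results rule out uniform guarantees. We iterate the construction, in the manner of Nobel (1999), to defeat an estimator on one fixed system. Part (c) of Theorem 5.2 is essentially about conditional independence testing, for which Boeken et al. (2026) give related impossibility results. We claim no priority for that part.

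Our drift condition is a form of diminishing adaptation (Roberts & Rosenthal, 2007). The cube-root rate parallels uniform estimation of Lipschitz functions (Stone, 1982).

## 3 BACKGROUND

### 3.1 Multi-Agent MDP

The state space $\mathcal S$ and action spaces $\mathcal A^1,\dots,\mathcal A^N$ are standard Borel, and $\mathcal A=\prod_l\mathcal A^l$. At time $t$, the agents independently draw $a_t^l\sim\pi^l(s_t,\cdot)$. Given $(s_t,a_t)$, a fixed kernel generates the next state and rewards in $[0,1]$. As in DIS, a policy on a countable action space gives every action positive probability.

Fix agents $i,j$, and let $r_t$ be the reward of $j$. Write $z=(s,a)=(x,b)$, where $x=(s,a^{-i})$ is the *context* and $b=a^i$. For a function $f(x,b)$, put
$$\pi f(x)=\int f(x,b)\,\pi^i(s,db).$$
Let $f^{\max}(x)$ and $f^{\min}(x)$ be its essential supremum and infimum under $\pi^i(s,\cdot)$, and let $\operatorname{osc}f=f^{\max}-f^{\min}$.

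For an invariant law $\mu$ of the chain $(z_t)$, with average reward $J$, define
$$Q_k(z)=\mathbb E[r_1+\dots+r_k\mid z_0=z]-kJ.$$

**Assumption 3.1.** The invariant law $\mu$ is ergodic, and the law of $z_0$ is absolutely continuous with respect to it. There is a measurable function $Q$ such that $|Q_k-Q|^{\max}\to0$ $\mu$-almost everywhere, and $\sup_k|Q_k|^{\max}\in L^2(\mu)$.

A game and policy satisfying this assumption form an *admissible* system. We call it *bounded* if $\sup_k\|Q_k\|_\infty<\infty$, and *uniform* if $\|Q_k-Q\|_\infty=o(1/\ln k)$. Uniform systems are bounded.

The functions $Q_k$ converge geometrically in supremum norm if, for some $\tau$, the state kernel satisfies
$$\sup_{s,s'}\operatorname{TV}\big(P_\pi^\tau(s,\cdot),P_\pi^\tau(s',\cdot)\big)\le\tfrac12. \tag{1}$$
Indeed, the law of $z_l$ given $z_0$ is then within $2^{-\lfloor(l-1)/\tau\rfloor}$ of $\mu$. Every finite irreducible aperiodic chain satisfies (1).

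Assumption 3.1 does not require (1). For example, take $s_{t+1}=(s_t+a_t^1)/2$ on $[0,1]$, with a uniform initial state, fair binary actions and Lipschitz mean rewards. This system is uniform, although all its transition laws are singular to its invariant law.

### 3.2 Probabilistic Tools

We use three standard facts.

- **Birkhoff's theorem.** Under Assumption 3.1, time averages of $h(z_t)$ converge almost surely to $\mu(h)$ for every $h\in L^1(\mu)$.
- **Azuma's inequality.** A sum of at most $n$ martingale differences bounded by $B$ exceeds $y$ in absolute value with probability at most $2e^{-y^2/(2nB^2)}$.
- **The Bretagnolle–Huber inequality.** Every test between equally likely laws $P,P'$ errs with probability at least $\frac14e^{-\mathrm{KL}(P\|P')}$.

## 4 INFLUENCE REPRESENTATIONS

**Definition 4.1 (Total impact measurement).** The TIM of agent $i$ on agent $j$ is
$$TI(\pi)=\mu(\operatorname{osc}Q).$$

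On finite spaces this is the definition of DIS. On continuous action spaces, essential extrema disregard null sets of actions. They equal the ordinary supremum and infimum when the policy has full support and $Q$ is continuous in $b$.

**Definition 4.2 (Observation models).** A *passive* estimator at time $t$ sees $z_0,r_1,\dots,z_{t-1},r_t$. An estimator with *spare actions* also sees, for each $u<t$, a second independent draw $b'_u$ from the policy of agent $i$ in state $s_u$.

A spare action is not executed, so it leaves the trajectory unchanged. Neither model provides policies, densities or a simulator.

## 5 INFLUENCE MEASUREMENT IN THE AVERAGE REWARD SETTING

All proofs are in Appendix A.

### 5.1 The Total Impact Measurement

At time $t$ we use a horizon $k$ and a window $I=\{t_0,\dots,t_0+n-1\}$, where $t_0=t-k-n+1$. For a fixed policy, take
$$k=\lfloor t^{1/40}\rfloor,\qquad n=t-k+1. \tag{2}$$
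Put $Y_u=r_{u+1}+\dots+r_{u+k}$. Brackets $\langle\cdot\rangle$ denote averages over $u\in I$, with functions evaluated at $z_u$ or $x_u$.

Fix a countable algebra generating the Borel sets of $\mathcal S\times\mathcal A$. If $\mathcal S$ is countable, let it contain each $\{s\}\times\mathcal A$. Enumerate its rational-valued simple functions as $g_1=1,g_2,\dots$. This *dictionary* is dense in $L^2$ of every probability measure.

**The critic.** Consider the functions $g=\operatorname{clip}_{[v,w]}(g_l+c')$, where $l\le k$, $c'\in k^{-1}\mathbb Z\cap[0,k]$, and $0\le v\le w\le k$ are integers. Let $\hat g$ minimize
$$\langle(Y-g)^2\rangle+(w-v)/k^2. \tag{3}$$
For finite $\mathcal A^i$, the *plug-in estimator* is
$$\nu_t^{\mathrm P}=\big\langle\max_b\hat g(x,b)-\min_b\hat g(x,b)\big\rangle.$$
This is the iteration of DIS with harmonic step sizes, replayed over the window with critic $\hat g$.

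**The variational estimator.** With infinitely many actions, a small regression error does not control a maximum. We instead maximize over importance weights, and penalize weights that do not integrate to one. Let $\Phi_k$ consist of those $g_1,\dots,g_k$ with values in $[0,k]$. For $\varphi\in\Phi_k$, put $M_\varphi=\max\{1,\|\varphi\|_\infty\}$ and
$$D(\varphi)=\max\big\{0,\big\langle(\varphi(x,b)-1)(\varphi(x,b')-1)\big\rangle\big\}^{1/2}.$$
With $\hat\sigma=\langle(\hat g-\langle Y\rangle)^2\rangle^{1/2}$, define
$$\nu_t^\pm=\max_{\varphi\in\Phi_k}\Big\{\pm\big\langle\varphi\,(Y-\langle Y\rangle)\big\rangle-(1+\hat\sigma)M_\varphi D(\varphi)\Big\},\qquad \nu_t^{\mathrm V}=\nu_t^++\nu_t^-.$$

For countable $\mathcal S$ there is a passive *next-visit version*. Enumerate the states, and keep only weights equal to $1$ outside the first $k$ states. Let $b'_u$ be the action of agent $i$ at the next visit to $s_u$ within $I$, or $b_u$ if there is none.

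Our main convergence result is the following.

**Theorem 5.1.** Under Assumption 3.1, the following hold almost surely.

(a) With spare actions, $\nu_t^{\mathrm V}\to TI(\pi)$.

(b) If $\mathcal S$ is countable, the next-visit version satisfies $\nu_t^{\mathrm V}\to TI(\pi)$.

(c) If $\mathcal A^i$ is finite and the system is bounded, $\nu_t^{\mathrm P}\to TI(\pi)$.

(d) If the system in (a) or (b) is uniform, then for all large $t$ we have $\nu_t^{\mathrm V}>1/\ln t$ exactly when $TI(\pi)>0$.

Applied to all pairs of agents, part (d) recovers the influence graph after finitely many mistakes.

### 5.2 Limits of Passive Observation

The passive cases of Theorem 5.1 cannot be extended to the remaining entries of the table.

**Theorem 5.2.** Let $\mathcal S$ be uncountable and $|\mathcal A^i|\ge2$. The following hold for passive procedures, including randomized ones.

(a) If $\mathcal A^i$ is infinite, no estimator converges in probability to $TI(\pi)$ on every uniform system.

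(b) No estimator converges in probability to $TI(\pi)$ on every admissible system.

(c) No test of whether $TI(\pi)>0$ has error probability tending to zero on every uniform system.

### 5.3 Convergence under Policy Changes

The policy $\pi_t$ may now depend on the entire past. Put
$$\rho(\pi,\tilde\pi)=\sum_l\sup_s\operatorname{TV}\big(\pi^l(s,\cdot),\tilde\pi^l(s,\cdot)\big).$$

**Assumption 5.A.** The policies lie in a $\rho$-compact set $\Pi$ on which (1) holds with a common $\tau$. For each $s$, the measures $\pi^i(s,\cdot)$, $\pi\in\Pi$, have the same null sets. Moreover, $\rho(\pi_{t+1},\pi_t)\le\delta_t$ for a known positive nonincreasing sequence $(\delta_t)$.

The conditions on $\Pi$ hold for the compactly parametrized policies in Theorem 5.11 of DIS. The estimators need neither $\Pi$ nor $\tau$. Replace (2), for large $t$, by
$$k=\Big\lfloor\min\big\{t,(\delta_{\lfloor t/2\rfloor}\ln t)^{-1}\big\}^{1/40}\Big\rfloor,\qquad n=\lceil k^{20}\ln t\rceil. \tag{4}$$

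**Theorem 5.3.** Consider systems satisfying Assumption 5.A.

(a) If $\delta_t\ln t\to0$, then $\nu_t-TI(\pi_t)\to0$ almost surely. Here $\nu_t$ is $\nu_t^{\mathrm V}$ with spare actions, its next-visit version for countable $\mathcal S$, or $\nu_t^{\mathrm P}$ for finite $\mathcal A^i$.

(b) If $\delta_t\ln t\not\to0$, no estimator has this guarantee, even with spare actions in a known game with one state and two binary agents.

(c) Let $\delta_t=(t+1)^{-\kappa}$ with $0<\kappa\le1$. For finite games with irreducible state chains, a passive estimator has error $O((\delta_t\ln t)^{1/3})$ almost surely. No estimator has error $o((\delta_t\ln t)^{1/3})$ almost surely on all such systems.

## 6 HARD ENVIRONMENTS

Two environments give the negative results.

### 6.1 Countdown Game

Identify the uncountable space $\mathcal S$ with $[0,1)\sqcup\{1,2,\dots\}$ by a Borel isomorphism. A *cycle* begins with a fresh uniform state $s\in[0,1)$, and the first cycle begins at time $0$. The action $b$ of agent $i$ determines an integer $L(s,b)\ge0$. The system passes through the states $L,L-1,\dots,1$, skipping this if $L=0$, and then starts a new cycle. The reward is $1$ in the positive integer states and $0$ otherwise. All other actions follow fixed policies and have no effect.

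We call the system *inert* if $L$ does not depend on $b$. For any prescribed length of time, an action that causes a reward can be imitated by an inert system in which the action is merely played before one.

### 6.2 Product Game

There is one state and two agents with actions in $\{0,1\}$. The reward is $a^1a^2$. Agent $i=1$ plays uniformly, and agent $2$ plays $1$ with probability $\theta_t\in[1/4,3/4]$. Thus $TI(\pi_t)=\theta_t$.

## 7 FINAL REMARKS

One unexecuted action per step makes TIM estimable on general spaces, and the results above say exactly when it is needed. Our estimators store data and refit, so they cost more than the recursion of DIS. We prove a convergence rate only in finite games. Incremental versions, and adaptation to an unknown drift bound, remain open.

## REFERENCES

Anonymous. Detecting influence structures in multi-agent reinforcement learning. Manuscript. Cited as DIS.

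L. Baird. Residual algorithms: Reinforcement learning with function approximation. *ICML*, 1995.

P. Boeken, E. Skapinakis, K. Genin, and J. Mooij. Topological criteria for hypothesis testing with finite-precision measurements. Preprint, 2026.

E. Candès, Y. Fan, L. Janson, and J. Lv. Panning for gold: Model-X knockoffs for high dimensional controlled variable selection. *JRSS B*, 2018.

S. Chakraborty, A. K. Rege, C. Monteleoni, and L. Chen. A unified framework for locality in scalable MARL. arXiv:2602.16966, 2026.

L. Györfi, M. Kohler, A. Krzyżak, and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

L. Györfi and G. Lugosi. Strategies for sequential prediction of stationary time series. In *Modeling Uncertainty*, 2002.

N. Jaques et al. Social influence as intrinsic motivation for multi-agent deep reinforcement learning. *ICML*, 2019.

A. Nobel. Limits to classification and regression estimation from ergodic processes. *Annals of Statistics*, 1999.

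G. Roberts and J. Rosenthal. Coupling and ergodicity of adaptive Markov chain Monte Carlo algorithms. *Journal of Applied Probability*, 2007.

J. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 1997.

R. Shah and J. Peters. The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics*, 2020.

C. Stone. Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 1982.

T. Wang, J. Wang, Y. Wu, and C. Zhang. Influence-based multi-agent exploration. *ICLR*, 2020.

L. Zhang and L. Janson. Floodgate: Inference for model-free variable importance. Preprint, 2020.

## A PROOFS FOR TIM STATEMENTS

### A.1 Window Averages and the Critic

We treat two cases together. The *fixed case* is Assumption 3.1 with (2). The *learning case* is Assumption 5.A with (4) and $\delta_t\ln t\to0$. In both, $k\to\infty$ and eventually $n\ge k^{20}\ln t$.

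Let $\pi$ be the policy at time $t_0$. Put
$$q(z)=\mathbb E_\pi[r_1+\dots+r_k\mid z_0=z]\in[0,k],\qquad c=kJ(\pi).$$
In the learning case, eventually $t_0\ge t/2$, and hence
$$\rho(\pi_u,\pi)\le(n+k)\delta_{\lfloor t/2\rfloor}\le3k^{-20}\qquad(t_0\le u\le t). \tag{5}$$

**Lemma A.1.** For each $t$, take a list of at most $t$ functions determined at time $t_0$. Almost surely, uniformly over $f$ in the list:

1. $\langle f(Y-q)\rangle=O(k^{-6})$ if $|f|\le k$.
2. $\langle f-\pi f\rangle=O(k^{-6})$ if $|f|\le k^2$.
3. $\langle f(x,b)f(x,b')\rangle=\langle(\pi f)^2\rangle+O(k^{-6})$ if $|f|\le k$. In the next-visit version, $f$ must also vanish outside the first $k$ states.

*Proof.* Suppose $|Z_u|\le2k^2$ and $Z_u$ is $\mathcal G_{u+k}$-measurable for a filtration $\mathcal G$. On each residue class modulo $k$, the variables $Z_u-\mathbb E[Z_u\mid\mathcal G_u]$ are martingale differences bounded by $4k^2$. Azuma's inequality at threshold $nk^{-7}$ gives
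$$\Pr\big(|\langle Z_u-\mathbb E[Z_u\mid\mathcal G_u]\rangle|>k^{-6}\big)\le2k\,e^{-n/(32k^{18})}\le2k\,t^{-k^2/32}. \tag{6}$$
This remains summable after a union bound over the list. By Borel–Cantelli, it suffices to bound conditional means.

For item 1, condition on the history including $z_u$. Couple the following steps with steps under $\pi$. By (5), the conditional mean of $Y_u-q(z_u)$ is $O(k^{-18})$.

For item 2, and item 3 with spare actions, condition on the history just before the actions at time $u$. The other agents' actions, $b_u$ and $b'_u$ are conditionally independent. The differences in question therefore have conditional mean $O(k^2\rho(\pi_u,\pi))=O(k^{-18})$.

For the next-visit version, let $v^-$ be the previous visit to $s_v$ within $I$. Set
$$Z_v=f(z_{v^-})\big(f(x_{v^-},b_v)-\pi f(x_{v^-})\big),$$
with $Z_v=0$ if there is no previous visit. Since $s_{v^-}=s_v$, its conditional mean just before the actions at time $v$ is $O(k^{-18})$. At most $k$ times $u$ have $f(z_u)\ne0$ and no next visit. Reindexing gives
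$$\langle f(x,b)f(x,b')\rangle=\langle f\cdot\pi f\rangle+O(k^{-6})+O(k^3/n).$$
Now apply item 2 to $f\cdot\pi f$. ∎

All lists used below have $O(k^5)$ members, which is at most $t$ for large $t$.

**Lemma A.2.** Almost surely, every sequence of times tending to infinity has a subsequence along which $\pi$ and $\pi_t$ converge to a policy $\pi_*$, and $TI(\pi_t)\to TI(\pi_*)$. Writing $\mu,Q$ for the quantities of $\pi_*$, the following hold along it.

1. $\langle h\rangle\to\mu(h)$ for each of
$$Q,\quad Q^2,\quad\operatorname{osc}Q,\quad(Q-g_l)^2,\quad g_lQ,\quad(\pi_*g_l-1)^2.$$
For finite $\mathcal A^i$, this also holds for $(3-\pi_*^i(s,b)/\gamma)_+$, for every fixed $b$ and rational $\gamma>0$.
2. There are functions $e=e_t(x)$ with $\langle e^2\rangle\to0$ that bound both $|q-c-Q|^{\max}(x_u)$ and $|q-c-Q|(z_u)$ for all $u\in I$.

In the fixed case, no subsequence is needed.

*Proof.* In the fixed case, item 1 is Birkhoff's theorem for countably many integrable functions. For item 2, take $e=|Q_k-Q|^{\max}$. It bounds the sampled values almost surely, since $b_u$ has law $\pi^i(s_u,\cdot)$ given $x_u$. For every $K$, Birkhoff's theorem gives
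$$\limsup_t\langle e^2\rangle\le\mu\Big(\sup_{l\ge K}\big(|Q_l-Q|^{\max}\big)^2\Big).$$
The right side tends to zero as $K\to\infty$ by dominated convergence.

In the learning case, finite-step laws are continuous in the policy, uniformly in the starting point. By (1), the invariant law and state-action function are uniform limits of continuous maps. They are thus continuous in total variation and supremum norm, respectively. The common null sets make $\operatorname{osc}Q$, and hence $TI$, continuous too. Compactness and (5) give the subsequence, and item 2 holds with $e=\|q-c-Q\|_\infty$.

For a fixed bounded $h$, apply (6) to $Z_u=h(z_{u+k})$, conditioning on the history including $z_u$. By (1) and (5), its conditional mean is $\mu_\pi(h)+o(1)$ uniformly. Shifting the window changes the average by $O(k/n)$. Hence $\langle h\rangle-\mu_\pi(h)\to0$ almost surely.

The functions in item 1 depend continuously on $\pi_*$ in supremum norm. As $\pi_*$ ranges over $\Pi$, they therefore form a separable set. Applying the last conclusion to a countable dense subset proves item 1 for all possible limits simultaneously. ∎

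Until the end of Section A.2 we work along such a subsequence. It suffices to show that the estimators converge to $\mu(\operatorname{osc}Q)$ along it.

We have $\mu(Q)=0$, because $\mu(Q_k)=0$ and the convergence is dominated. The two lemmas therefore give $\langle Y\rangle-c\to0$. With $\sigma^2=\mu(Q^2)$, it follows that
$$\big\langle(q-\langle Y\rangle-Q)^2\big\rangle\to0,\qquad\big\langle(q-\langle Y\rangle)^2\big\rangle\to\sigma^2. \tag{7}$$

**Lemma A.3.** We have $\langle(\hat g-q)^2\rangle\to0$ and $\hat\sigma\to\sigma$. For bounded systems, and in the learning case, $\|\hat g-q\|_\infty$ stays bounded.

*Proof.* Expand $(Y-g)^2$ around $q$ and apply Lemma A.1(1) to $q-g$. This shows that $\hat g$ minimizes
$$\langle(q-g)^2\rangle+(w-v)/k^2 \tag{8}$$
up to $O(k^{-6})$.

For fixed $l$, compare it with $\operatorname{clip}_{[0,k]}(g_l+c')$, where $|c'-c|\le1/k$. Clipping does not increase the distance to $q$, and the penalty is $1/k$. Lemma A.2 gives
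$$\limsup\langle(\hat g-q)^2\rangle\le\mu\big((Q-g_l)^2\big).$$
The right side can be made arbitrarily small. Together with (7), this proves the first two claims.

In the bounded and learning cases, $\sup q-\inf q\le B$ for some constant $B$. Clipping $\hat g$ further to $[\lfloor\inf q\rfloor,\lceil\sup q\rceil]$ gives another candidate, with width $w-v\le B+2$, that is pointwise no farther from $q$. By (8), the width of $\hat g$ is at most $B+2+O(k^{-4})$. Eventually $\hat g$ and $q$ differ by at most $1$ at some sample point. Hence $\|\hat g-q\|_\infty\le2B+4$ for large $t$. ∎

### A.2 Proof of Theorems 5.1 and 5.3(a) (Convergence)

**The plug-in estimator.** Put $f=|\hat g-q|$, which is eventually bounded by a constant $B'$. Apply Lemma A.1(2) to $|g-q|$ for all candidates $g$. With Lemma A.3, this gives $\langle\pi f\rangle\to0$.

For fixed $b$, rational $\gamma>0$ and large $t$,
$$f(x,b)\le\frac{\pi f(x)}\gamma+B'\mathbf 1\{\pi^i(s,b)<\gamma\}\le\frac{\pi f(x)}\gamma+B'\Big(3-\frac{\pi_*^i(s,b)}\gamma\Big)_+.$$
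Average, let $t\to\infty$, and then let $\gamma\to0$. Positivity of the policy gives $\langle f(x,b)\rangle\to0$ for each fixed $b$. Since $\mathcal A^i$ is finite,
$$|\nu_t^{\mathrm P}-\langle\operatorname{osc}Q\rangle|\le2\langle\max_bf(x,b)\rangle+2\langle e\rangle\to0.$$
Lemma A.2(1) now gives $\nu_t^{\mathrm P}\to\mu(\operatorname{osc}Q)$.

**The variational estimator, from above.** Now put $f=q-\langle Y\rangle$ and $m=\pi\varphi$. Apply Lemma A.1(1) to $\varphi$, item 2 to $\varphi q,\varphi,q,q^2$, and item 3 to $\varphi-1$. Since $0\le\langle Y\rangle\le k$, uniformly over $\Phi_k$,
$$\begin{aligned}
\langle\varphi(Y-\langle Y\rangle)\rangle&=\langle\varphi f\rangle+O(k^{-6})=\langle\pi(\varphi f)\rangle+O(k^{-5}),\\
D(\varphi)&=\langle(m-1)^2\rangle^{1/2}+O(k^{-3}),\\
\langle\pi(f^2)\rangle&=\langle f^2\rangle+O(k^{-5})\to\sigma^2.
\end{aligned} \tag{9}$$

Define $\tilde\varphi=\varphi/m$ where $m\ge1$, and $\tilde\varphi=\varphi+1-m$ elsewhere. Then
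$$\tilde\varphi\ge0,\qquad\pi\tilde\varphi=1,\qquad|\tilde\varphi-\varphi|\le M_\varphi|m-1|.$$
Consequently $\pi(\varphi f)\le f^{\max}+M_\varphi|m-1|\,\pi|f|$. By Cauchy–Schwarz,
$$\langle\pi(\varphi f)\rangle\le\langle f^{\max}\rangle+M_\varphi\langle(m-1)^2\rangle^{1/2}\langle\pi(f^2)\rangle^{1/2}.$$

The factor $1+\hat\sigma$ is bounded and eventually exceeds $\langle\pi(f^2)\rangle^{1/2}$. Since $M_\varphi\le k$, the penalty cancels the last term up to $O(k^{-2})$. Thus $\nu_t^+\le\langle f^{\max}\rangle+O(k^{-2})$. Repeating the argument for $-f$ and adding gives
$$\nu_t^{\mathrm V}\le\langle\operatorname{osc}q\rangle+O(k^{-2})\le\langle\operatorname{osc}Q\rangle+2\langle e\rangle+O(k^{-2}). \tag{10}$$
Hence $\limsup\nu_t^{\mathrm V}\le\mu(\operatorname{osc}Q)$.

**The variational estimator, from below.** Fix $\gamma>0$ and an integer $M\ge1$. Let $G=\{Q>Q^{\max}-\gamma\}$ and $p=\pi_*\mathbf 1_G$, which is positive almost everywhere. Define $\varphi^\circ=\mathbf 1_G/p$ where $p\ge1/M$, and $\varphi^\circ=1$ elsewhere. Then $0\le\varphi^\circ\le M$, $\pi_*\varphi^\circ=1$, and
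$$\mu(\varphi^\circ Q)\ge\mu(Q^{\max})-\gamma-\mu\big(\operatorname{osc}Q\cdot\mathbf 1\{p<1/M\}\big).$$

Given $\xi>0$, choose a dictionary function $0\le\varphi\le M$ with $\|\varphi-\varphi^\circ\|_{L^2(\mu)}\le\xi$. For countable $\mathcal S$, it can be chosen equal to $1$ outside finitely many states. It belongs to $\Phi_k$ for all large $k$.

By (7), (9) and Lemma A.2,
$$\langle\varphi f\rangle\to\mu(\varphi Q),\qquad D(\varphi)\to\|\pi_*\varphi-1\|_{L^2(\mu)}\le\xi,$$
where the last step is Jensen's inequality. Therefore
$$\liminf\nu_t^+\ge\mu(\varphi^\circ Q)-\sigma\xi-(1+\sigma)M\xi.$$
Let $\xi\to0$, then $M\to\infty$, then $\gamma\to0$. This gives $\liminf\nu_t^+\ge\mu(Q^{\max})$. Symmetrically, $\liminf\nu_t^-\ge-\mu(Q^{\min})$. This proves Theorem 5.1(a)–(c) and Theorem 5.3(a).

**Deciding whether TIM is zero.** If $TI(\pi)=0$, then almost surely $\operatorname{osc}Q(x_u)=0$ for all $u$. For a uniform system, (10) gives
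$$\nu_t^{\mathrm V}\le2\|Q_k-Q\|_\infty+O(k^{-2})=o(1/\ln t).$$
If $TI(\pi)>0$, convergence puts $\nu_t^{\mathrm V}$ eventually above $1/\ln t$. This proves Theorem 5.1(d). ∎

### A.3 Proof of Theorem 5.2 (Limits of Passive Observation)

We use the countdown game. Let $A_0=\mathcal A^i$ if this space is countable, and otherwise let $A_0$ be a countably infinite subset. In this subsection $\pi$ denotes the policy of agent $i$ on $[0,1)$. It is always supported on $A_0$ and positive there.

The cycles $(s,b,L(s,b))$ are independent and identically distributed. The first $n$ observations are a function of the first $n$ cycles and of independent noise whose law is common to all systems. We include the procedure's randomization in this noise.

**Lemma A.4.** Suppose $\mathbb EL^3\le1/4$, and $L$ is bounded or the system is inert. Then the system is admissible, and
$$TI=(1+\mathbb EL)^{-2}\int_0^1\operatorname{osc}L(s)\,ds. \tag{11}$$
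If $L\le1$, it can be made uniform without changing the law of the observations.

*Proof.* The chain regenerates at each fresh state, with finite mean cycle length. Its invariant law is unique and hence ergodic. The state marginal has density $1/(1+\mathbb EL)$ on $[0,1)$ and mass $\Pr(L\ge l)/(1+\mathbb EL)$ at $l\ge1$. In particular, $1-J=1/(1+\mathbb EL)$.

Let $p_l$ be the probability of being in $[0,1)$ exactly $l$ steps after a fresh state. The renewal equation gives
$$\sum_{l\ge0}p_l\zeta^l=\frac1{(1-\zeta)(1+F(\zeta))},\qquad F(\zeta)=\sum_{l\ge1}\Pr(L\ge l)\zeta^l.$$
The norm $\|\sum w_l\zeta^l\|=\sum(1+l)|w_l|$ is submultiplicative, and $\|F\|=\mathbb E[L(L+3)]/2\le1/2$. Thus $(1+F)^{-1}=\sum w_l\zeta^l$ has finite norm. Since $p_l=w_0+\dots+w_l$, we obtain $\sum_l|p_l-(1-J)|<\infty$.

It follows that $Q_k(z)$ converges, and that $|Q_k(z)|$ is at most a constant plus the time to the next fresh state. Convergence is uniform in $b$, because $L(s,\cdot)$ takes finitely many values. The envelope is square-integrable by the hypotheses and $\sum_ll^2\Pr(L\ge l)\le\mathbb EL^3$.

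On $[0,1)$ we have $Q=(1-J)L+\text{const}$, and elsewhere $Q$ is independent of the action. This gives (11).

If $L\le1$, let the unvisited states $l\ge2$ behave like state $1$. From every state, the law of $s_2$ then dominates $3/4$ times the uniform law on $[0,1)$, so (1) holds. ∎

Call a system *simple* if $L$ is bounded and both $\pi(s,\cdot)$ and $L(s,\cdot)$ are constant on the cells of a finite dyadic partition. For inert systems, define
$$\Delta(\mathcal M,\mathcal M')=\int_0^1\Big(\operatorname{TV}\big(\pi(s,\cdot),\pi'(s,\cdot)\big)+|L(s)^3-L'(s)^3|\Big)ds.$$
The laws of $n$ cycles are within $n\Delta$ in total variation.

**Lemma A.5.** Let $\mathcal M$ be simple and inert. Take a finite union of dyadic intervals $G\subseteq\{L=0\}$, an action $b^\circ\in A_0$ and an integer $h\ge1$. Put $w=\int_G\pi(s,b^\circ)\,ds$. Obtain $\mathcal M^\circ$ from $\mathcal M$ by setting $L(s,b^\circ)=h$ on $G$.

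Suppose an event $E$, determined by $n$ cycles and the independent noise, has probability at least $0.9$ under $\mathcal M^\circ$. Then there is a simple inert system $\mathcal M'$, equal to $\mathcal M$ outside $G$, with
$$\Delta(\mathcal M,\mathcal M')\le6h^3w,\qquad\Pr\nolimits_{\mathcal M'}(E)\ge1/2.$$

*Proof.* Take a partition into $K$ equal dyadic cells that refines both $G$ and the partition of $\mathcal M$. Choose $K$ and $\eta>0$ so that $n^2/K+n\eta\le0.1$. Mark each cell in $G$ independently with probability $\pi(s,b^\circ)$.

- On a marked cell, set $L'=h$ and $\pi'=(1-\eta)\delta_{b^\circ}+\eta\pi$, where $\delta_{b^\circ}$ is the point mass.
- On an unmarked cell in $G$, set $L'=0$ and $\pi'=(1-\eta)\pi(\cdot\mid b\ne b^\circ)+\eta\pi$.

If $\eta$ were zero and the $n$ fresh states lay in distinct cells, averaging over the marks would reproduce the law of the cycles under $\mathcal M^\circ$. Hence the mean of $\Pr_{\mathcal M'}(E^c)$ over the marks is at most $0.2$.

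The integrand of $\Delta$ is at most $1+h^3$ on marked cells and at most $\pi(s,b^\circ)$ on unmarked ones. So the mean of $\Delta$ is at most $3h^3w$. By Markov's inequality, the two required bounds fail with probabilities at most $0.5$ and $0.4$. Some marking satisfies both. ∎

*Proof of Theorem 5.2.* Suppose a consistent procedure exists. Let $E_n$ be the event $\{\nu_n>1/4\}$ in (a) and (b), and the event that the test reports positive TIM in (c).

Start from $\mathcal M_0$ with $L=0$ and a state-independent policy, and put $n_0=1$. At stage $r\ge1$, let $\varepsilon_r=2^{-r-3}/n_{r-1}$. Starting from $\mathcal M_{r-1}$, arrange $6h^3w\le\varepsilon_r/2$ as follows.

- For (a), take $h=1$ and $G=\{L=0\}$. Choose a previously unused $b^\circ$ of sufficiently small total probability. This is possible because $A_0$ is infinite.
- For (b), take a dyadic interval $G\subseteq[2^{-r},2^{-r+1})$ of length $1/h\le\varepsilon_r/2$. First change the policy on $G$ so that a fixed action $b^\circ$ has sufficiently small positive probability. This costs at most $\varepsilon_r/2$ in $\Delta$.
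- For (c), take $h=1$, a fixed $b^\circ$, and a sufficiently short dyadic interval $G\subseteq[2^{-r},2^{-r+1})$.

Inductively, every system constructed has $\mathbb EL^3\le\sum_r\varepsilon_r\le1/8$. By Lemma A.4, $\mathcal M^\circ$ belongs to the relevant class and has TIM $h|G|/(1+\mathbb EL)^2$. This is positive in (c). In (a) and (b), it is at least $(7/8)(8/9)^2>1/2$.

Consistency therefore gives $n_r>n_{r-1}$ with $\Pr_{\mathcal M^\circ}(E_{n_r})\ge0.9$. Lemma A.5 gives a simple inert $\mathcal M_r$ with
$$\Delta(\mathcal M_{r-1},\mathcal M_r)\le\varepsilon_r,\qquad\Pr\nolimits_{\mathcal M_r}(E_{n_r})\ge1/2.$$

The distances are summable. For almost every $s$, the policies thus converge in total variation and $L(s)$ is eventually constant. Use $\mathcal M_0$ on the exceptional null set, and call the limit $\mathcal M_\infty$.

The limiting policy is positive on $A_0$. In (b) and (c), each state is changed during at most one stage. In (a), $\pi(s,b)$ can decrease only when $b=b^\circ$ or when $s$ is marked. Each happens at most once and leaves a positive value.

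By Lemma A.4, $\mathcal M_\infty$ is admissible with TIM zero, and it is uniform in (a) and (c). But $\Delta(\mathcal M_r,\mathcal M_\infty)\le1/(16n_r)$, so
$$\Pr\nolimits_{\mathcal M_\infty}(E_{n_r})\ge7/16\qquad\text{for every }r\ge1.$$
This contradicts consistency on $\mathcal M_\infty$. ∎

### A.4 Proof of Theorem 5.3(b) and (c) (Drift Threshold and Rate)

**Lower bounds.** Use the product game. For large $T$, put
$$h=\tfrac18\min\{1,(\delta_T\ln T)^{1/3}\},\qquad H=\lceil h/\delta_T\rceil.$$
Choose a sequence of values of $T$ whose intervals $[T/2,T]$ are disjoint. For (b), choose it so that $\delta_T\ln T$ stays bounded away from zero. In both cases, $H\le T^{3/4}$ for large $T$.

Place at least $T^{1/4}/5$ consecutive blocks of length $2H$ in $[T/2,T]$. In each block, move $\theta_t$ linearly from $1/2$ to $1/2\pm h$ and back, with an independent fair sign. Elsewhere put $\theta_t=1/2$. The drift is at most $h/H\le\delta_T\le\delta_t$.

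For $0\le y\le1/4$, the divergence between Bernoulli laws with means $1/2+y$ and $1/2-y$ is at most $16y^2$. Condition on everything before a block. The divergence between its two observation laws, up to its midpoint, is at most
$$16Hh^2\le\frac{\ln T}{32}+\frac14.$$
An estimate with error below $h$ at the midpoint identifies the sign. By Bretagnolle–Huber, the error is therefore at least $h$ with conditional probability at least $T^{-1/32}/6$.

The probability that no block in $[T/2,T]$ has such an error is at most $\exp(-T^{7/32}/30)$, which is summable. Almost surely, every sufficiently late interval contains such an error. By Fubini's theorem, the same holds for some deterministic sequence of signs.

In (b), $h$ is bounded away from zero. In (c), it is at least a constant times $(\delta_t\ln t)^{1/3}$ throughout the interval. This proves both lower bounds.

**Upper bound in (c).** Estimate the transition probabilities and mean rewards from the whole history. Estimate the joint policy by its empirical frequencies in the last $n=\lceil t^{2\kappa/3}(\ln t)^{1/3}\rceil$ steps. Output the stationary average of $\max_bQ-\min_bQ$ in the estimated model.

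By compactness, positivity and irreducibility, $\mu_\pi(z)\ge c_0>0$ for all $z$ and $\pi\in\Pi$. By (1) and the vanishing drift, there is a fixed lag after which each $z$ has conditional probability at least $c_0/2$, from every sufficiently late history. Azuma's inequality on residue classes and Borel–Cantelli show that, almost surely for large $t$, each $z$ has $\Omega(t)$ visits overall and $\Omega(n)$ visits in the window.

Apply Azuma's inequality again to the centered transition indicators, rewards and action indicators. Almost surely, the model estimates have error $O(\sqrt{\ln t/t})$, and the policy estimate differs from $\pi_t$ by
$$O\big(\sqrt{\ln t/n}+nt^{-\kappa}\big)=O\big((t^{-\kappa}\ln t)^{1/3}\big).$$

For finite irreducible aperiodic chains, the invariant law and $Q$ are rational functions of the transition probabilities, mean rewards and policy, with no poles. Maxima and minima are Lipschitz. The output is therefore a Lipschitz function of the estimates near the compact set of true parameters, and the stated rate follows. ∎
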